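# Necessary and sufficient conditions for weak convergence of the Hájek empirical process

Claude

*Autonomous unpublished manuscript*

*Condizioni necessarie e sufficienti per la convergenza debole del processo empirico di Hájek*

**Abstract** For an i.i.d. superpopulation with continuous distribution function, we determine the non-informative, fixed size designs under which the Hájek empirical process converges, conditionally on the population, to a multiple of a Brownian bridge. The criteria are exact for convergence in probability, and for almost sure convergence under every labelling of the units. Suppose that the rescaled weights are bounded, and that their mean and the sampling fraction converge. Then almost sure convergence survives an entropy loss of order $o(\min\{n,N/\log N\})$ relative to rejective sampling. It can fail at order $N/\log N$.

**Abstract** *Per una superpopolazione i.i.d. con funzione di ripartizione continua si caratterizzano i disegni non informativi di ampiezza fissa per i quali il processo empirico di Hájek converge, condizionatamente alla popolazione, a un multiplo di un ponte browniano: in probabilità, oppure quasi certamente per ogni etichettatura delle unità.*

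**Key words:** Sampling design, conditional weak convergence, entropy, coupling

## 1 Introductory remarks

Design-based inference needs limit theorems in which the population is held fixed. For the Hájek estimator of a distribution function, Conti [5, Proposition 1] (see also [6]) gives a Brownian bridge limit for almost every i.i.d. population. His main requirement is that the Hellinger distance between the design and rejective sampling tend to zero.

Later work has followed two routes. Bertail, Chautru and Clémençon [1] and Pasquazzi [16] allow classes of functions and auxiliary variables, but keep the design at or near Poisson or rejective sampling. Boistard, Lopuhaä and Ruiz-Gazen [2] and Han and Wellner [11] admit other designs, but assume a finite-dimensional central limit theorem. The corrected form of the latter theory [10] covers, for instance, designs at bounded Kullback–Leibler divergence from rejective sampling. These results give sufficient conditions.

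Our aim is to find the exact conditions for Conti's conclusion. They involve the size of the weights and one further quantity: the smallest sum of squares of a bounded variable whose mean the design estimates with an error of order $n^{-1/2}$. The characterization (Proposition 1) needs no assumption on the entropy, the sampling fraction or the size of the inclusion probabilities. The sufficiency argument extends to dominated, non-identically distributed populations and to bounded Donsker classes. Section 4 deduces entropy thresholds and an exact criterion in terms of second order inclusion probabilities. Section 5 shows that the thresholds are sharp.

The criterion for convergence in probability is an analogue of results on random projections by Diaconis and Freedman [7] and Dümbgen and Zerial [8]. The use of two independent copies goes back to Hoeffding [12]. The principal new result is the almost sure criterion. Its sufficiency proof builds on the sequential coupling of Marton [15]. All proofs are in the Appendix.

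## 2 Basic notions and notation

The population size $N$ runs through an infinite set of positive integers, and sums over $N$ refer to this set. A design $P$ selects $n=n_N$ units, with indicators $D_i$ and inclusion probabilities $\pi_i>0$ and $\pi_{ij}=E_P[D_iD_j]$. Put $\Delta_{ij}=\pi_{ij}-\pi_i\pi_j$ and

$$\hat N=\sum_i\frac{D_i}{\pi_i},\qquad w_i=\frac{D_i}{\pi_i\hat N},\qquad a_i=\sqrt n\Big(w_i-\frac1N\Big).$$

Let $F_N$ be the population d.f. and $\hat F_H(y)=\sum_iw_iI(y_i\le y)$ its Hájek estimator. The Hájek empirical process is

$$W_N(y)=\sqrt n\big(\hat F_H(y)-F_N(y)\big)=\sum_ia_iI(y_i\le y).$$

Since $w$ is a probability vector,

$$\sum_ia_i=0,\qquad |a_i|\le a_i+2N^{-1/2}.\tag{1}$$

The values $y_i$ are realizations of variables $Y_{N1},\dots,Y_{NN}$, governed by a probability $\mathbb P$ and independent of the sample. The superpopulation is *i.i.d. $F$* if, for each $N$, these variables are i.i.d. with d.f. $F$. The dependence between different $N$ is unrestricted. The usual case is $Y_{Ni}=Y_i$ for a single sequence $(Y_i)$.

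We write "$W_N\Rightarrow W$ almost surely" if, with $\mathbb P$-probability one, the design law of $W_N$ converges weakly in $\ell^\infty(\mathbb R)$ to that of $W$. We write "$W_N\Rightarrow W$ in probability" if every subsequence has a further subsequence along which this happens. A Brownian bridge is denoted by $B$, and $\|\cdot\|$ is the Euclidean norm.

For $\varepsilon>0$ define, with $\inf\emptyset=\infty$,

$$\rho_N(\varepsilon)=\inf\big\{\|u\|^2:\ u\in[-1,1]^N,\ P(|\langle a,u\rangle|>\varepsilon)>\varepsilon\big\}.$$

Here $\langle a,u\rangle$ is $\sqrt n$ times the error of the Hájek estimator of the mean of $u$. Thus $\rho_N$ depends on the design alone. Rescaling $u$ gives

$$\rho_N(t\varepsilon)\le t^2\rho_N(\varepsilon),\qquad 0<t\le1.\tag{2}$$

Fix $\sigma>0$. We consider three conditions on the designs.

- **C1.** $\|a\|\to\sigma$ and $\|a\|_\infty\to0$ in $P$-probability.
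- **C2.** $\rho_N(\varepsilon)\to\infty$ for every $\varepsilon>0$.
- **C3.** $\sum_N e^{-\rho_N(\varepsilon)}<\infty$ for every $\varepsilon>0$.

## 3 Main results

**Proposition 1.** *(i) Let the superpopulation be i.i.d. $F$. Conditions C1 and C2 imply that $W_N\Rightarrow\sigma B\circ F$ in probability, and they are necessary if $F$ is continuous. Under C1, condition C2 is equivalent to $\langle a,a'\rangle\to0$ in probability, where $a'$ comes from a second, independent sample.*

*(ii) The following statements are equivalent.*

- *(a) C1 and C3 hold.*
- *(b) For every $F$ and every i.i.d. $F$ superpopulation, $W_N\Rightarrow\sigma B\circ F$ almost surely.*
- *(c) For some continuous $F$ and a single i.i.d. sequence $(Y_i)$ with d.f. $F$, we have $W_N\Rightarrow\sigma B\circ F$ almost surely under every labelling $Y_{Ni}=Y_{\tau_N(i)}$, where $\tau_N$ is a non-random permutation of $\{1,\dots,N\}$.*

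Hence C1 and C3 form the weakest label-invariant assumption under which the conclusion of [5, Proposition 1] holds. For one prescribed labelling of a single sequence, C1 and C2 remain necessary, but we do not claim that C3 is.

For continuous $F$, statement (b) and Slutsky's lemma give, almost surely,

$$P\Big(\sup_y|\hat F_H(y)-F_N(y)|\le\kappa\Big\{\sum_iw_i^2-\frac1N\Big\}^{1/2}\Big)\to\Pr\big(\sup_t|B(t)|\le\kappa\big).$$

This confidence band does not use the $\pi_{ij}$, some of which may be zero.

The next result allows the distribution of $Y_{Ni}$ to vary with $i$.

**Proposition 2.** *For each $N$, let the $Y_{Ni}$ be independent with laws $F_{Ni}\le LG$, for a fixed constant $L$ and probability measure $G$. Let $\|a\|$ be bounded in probability. Suppose that $W_N$ converges weakly to a tight process $W$ under the joint law of population and sample. Then $W_N\Rightarrow W$ in probability under C2, and almost surely under C3.*

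Here both the design and the laws $F_{Ni}$ may depend on fixed auxiliary values. The domination condition holds, for example, in a homoscedastic normal regression model with bounded regression function.

**Proposition 3.** *Let the superpopulation be i.i.d. with law $F$ on $\mathbb R^d$, and let $\mathcal F$ be a countable $F$-Donsker class of functions with values in $[0,1]$. Assume C1, C3, and $P(\max_iw_i\le M/n)\to1$ for a constant $M\ge1$. Then $(\sum_ia_i\phi(y_i))_{\phi\in\mathcal F}\Rightarrow\sigma\mathbb G_F$ in $\ell^\infty(\mathcal F)$ almost surely, where $\mathbb G_F$ is the $F$-Brownian bridge.*

The proofs of Propositions 1–3 use only that $w$ is a probability vector determined by the sample. They therefore also cover normalized, non-negative calibration weights.

## 4 Asymptotics under conditions on entropy and inclusion probabilities

In this section the superpopulation is i.i.d. $F$. Let $z_i=n/(N\pi_i)$ be the rescaled weights, and assume the following.

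- **C4.** $n\to\infty$, $n/N\to f\ge0$, and $\alpha_N=N^{-1}\sum_iz_i\to\alpha\in(f,\infty)$.

Set $\sigma^2=\alpha-f$. For $f>0$ this is the constant $f(A-1)$ of [5], where $A=\lim N^{-1}\sum_i\pi_i^{-1}$.

Let $P_R$ be the rejective design with the same $\pi_i$ as $P$, and let $K_N=\sum_sP(s)\log\{P(s)/P_R(s)\}$. Since $\log P_R$ is affine in the $D_i$ on its support, $K_N$ is the entropy of $P_R$ minus that of $P$. Let $\theta_N$ be the largest eigenvalue of the matrix $(\Delta_{ij}/\sqrt{\pi_i\pi_j})$.

**Proposition 4.** *Assume C4.*

*(i) Let the $z_i$ be uniformly bounded. If $K_N=o(n)$, then $W_N\Rightarrow\sigma B\circ F$ in probability. If also $K_N=o(N/\log N)$, the convergence is almost sure. Both statements hold with $\theta_N$ in place of $K_N$.*

*(ii) Suppose instead that*

$$N^{-1}\sum_iz_iI(z_i>\varepsilon\sqrt n)\to0\quad\text{for every }\varepsilon>0.\tag{3}$$

*Then $W_N\Rightarrow\sigma B\circ F$ almost surely if $\Delta_{ij}\le0$ for all $i\ne j$. The same holds if the Hellinger distance from $P$ to such a design, with the same $\pi_i$, tends to zero.*

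Rejective sampling is negatively associated (see [3]), so part (ii) includes the high entropy designs of [5], subject to (3).

Some condition like (3) has to be read into assumption A5 of [5]. Indeed, take rejective sampling with $n=N/2$, $\pi_N=1/N$ and all other $\pi_i$ equal. Then A1–A5 hold with $f(A-1)=1$, whereas $\|a\|^2=1/2$ whenever unit $N$ is not selected.

**Proposition 5.** *Assume C4, let $F$ be continuous, and let $\pi_i\ge\pi_0>0$ for all $i$ and $N$. Then $W_N\Rightarrow\sigma B\circ F$ in probability if and only if*

$$N^{-2}\sum_{i,j}|\pi_{ij}-\pi_i\pi_j|\to0.\tag{4}$$

Chen [4] shows that second order inclusion probabilities do not determine asymptotic normality for specially constructed populations. In the setting of Proposition 5, they decide whether the functional limit holds for typical populations.

## 5 Two examples

**Sharpness of the thresholds.** Let $N=4m$, $n=2m$ and $1\le k\le m$. Split the population into two halves and choose one by a fair coin. Draw a simple random sample of $m+k$ units from it, and independently one of $m-k$ units from the other half. A related design with a common random sign appears in [10].

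Here $\pi_i=1/2$ and $|a_i|=1/(2\sqrt n)$, so C1 holds with $\sigma^2=1/2$. The standard entropy bound $\binom{2m}{m+k}\ge 2^{2m}e^{-2k^2/m}/(2m+1)$ gives

$$K_N=\log\binom{4m}{2m}-\log\Big\{2\binom{2m}{m+k}^2\Big\}\le\frac{16k^2}N+2\log N.$$

Conditioning on the coin also gives $\theta_N\le1+8k^2/N$.

Fix $0<c<1/4$. Let $u$ equal $c\sqrt n/k$ on one half and $-c\sqrt n/k$ on the other. Then $|\langle a,u\rangle|=2c$, so that $\rho_N(c)\le c^2N^2/(2k^2)$ whenever $k\ge\sqrt n$.

- For $k=\lceil cN/\sqrt{\log N}\rceil$ we have $K_N\le(16c^2+o(1))N/\log N$ and $e^{-\rho_N(c)}\ge N^{-1/2}$. Thus C3 fails. For continuous $F$, almost sure convergence fails for some labelling of a single i.i.d. sequence.
- For $k=\lceil cN\rceil$ we have $K_N\le(32c^2+o(1))n$ and $\rho_N(c)\le1/2$. Even convergence in probability fails.

Since $c$ is arbitrarily small, neither $o(\cdot)$ in Proposition 4(i) can be replaced by a small constant multiple.

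**Systematic sampling.** Let $N=nk$, with $n\to\infty$ and $k=k_N\to\infty$. Select at random one of $k$ disjoint groups of $n$ units. Limit laws for the mean under systematic sampling are studied in [13].

We have $\|a\|^2=1-1/k$ and $\|a\|_\infty\le n^{-1/2}$, so C1 holds with $\sigma=1$. The Cauchy–Schwarz inequality gives $E_P\langle a,u\rangle^2\le\|u\|^2/k$, whence $\rho_N(\varepsilon)\ge\varepsilon^3k$.

Now take $u=n^{-1/2}$ on $\lfloor k/2\rfloor$ groups, $u=-n^{-1/2}$ on as many others, and $u=0$ elsewhere. This gives $\rho_N(1/2)\le k$. By (2), C3 is therefore equivalent to

$$\sum_Ne^{-ck_N}<\infty\quad\text{for every }c>0.$$

If $k_N\sim\log^2N$, the almost sure bridge limit holds although the entropy of the design is only about $2\log\log N$.

## Appendix: proofs

Let $W$ be a tight limit and $\mathcal S$ a countable dense subset of its support. Let $\mathcal H$ consist of the finite maxima of the functions

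$$x\mapsto\min\{1,(p-q\|x-s\|_\infty)^+\},\qquad p,q\in\mathbb N,\ s\in\mathcal S.$$

On the support of $W$, the indicator of an open set is an increasing limit of members of $\mathcal H$ lying everywhere below it. By the portmanteau theorem, this countable family determines convergence to $W$.

It thus suffices to treat $E_Ph(W_N)$ for one $h\in\mathcal H$ at a time. These functions are bounded and Lipschitz. Also, $h(W_N)$ is measurable, since the suprema involved reduce to countable ones.

### A.1 Proof of Proposition 2

We shall show that, for $h\in\mathcal H$ and $\delta>0$, there is $\varepsilon>0$ such that for all large $N$

$$\mathbb P\big(|E_Ph(W_N)-\mathbb EE_Ph(W_N)|>\delta\big)\le2e^{-\rho_N(\varepsilon)}+2N^{-2}.\tag{5}$$

The proposition follows from (5) and the Borel–Cantelli lemma.

The probability in (5) involves one $N$ at a time. By the quantile transformation $G^{-1}$, we may therefore assume that $F_i=F_{Ni}$ has a density $\psi_i\le L$ on $(0,1)$. Put $\Pi=\bigotimes_iF_i$.

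**Lemma 1.** *Let $\|a\|$ be bounded in probability. Along a subsequence of $N$, let $Q$ be laws on $(0,1)^N$ whose Kullback–Leibler divergence $r_N$ from $\Pi$ satisfies*

$$r_N\le2\log N,\qquad r_N/\rho_N(\varepsilon)\to0\quad\text{for every }\varepsilon>0.$$

*Then there are $X\sim\Pi$ and $X'\sim Q$, jointly independent of the sample, such that the signed measure $R=\sum_ia_i(\delta_{X_i'}-\delta_{X_i})$ satisfies $\sup_t|R(0,t]|\to0$ in probability.*

*Proof.* If $U$ is a random vector independent of the sample, then

$$\Pr(|\langle a,U\rangle|>\varepsilon)\le\varepsilon+\Pr(\|U\|_\infty>1)+E\|U\|^2/\rho_N(\varepsilon).$$

For such vectors, therefore,

$$\Pr(\|U\|_\infty>1)\to0\ \text{ and }\ E\|U\|^2=O(r_N)\quad\Longrightarrow\quad\langle a,U\rangle\to0\ \text{in probability}.\tag{6}$$

Construct the pairs $(X_i,X_i')$ successively, and write $E_{i-1}$ for expectation given the preceding pairs. Let $q_iF_i$ be the conditional law under $Q$ of coordinate $i$, given that the earlier coordinates are $X_1',\dots,X_{i-1}'$. Draw $(X_i,X_i')$ from the maximal coupling of $F_i$ and $q_iF_i$. Then $X\sim\Pi$, $X'\sim Q$, and

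$$E_{i-1}(\delta_{X_i'}-\delta_{X_i})=(q_i-1)F_i,\qquad E_{i-1}|\delta_{X_i'}-\delta_{X_i}|=|q_i-1|F_i.$$

Put $\Phi(x)=x\log x-x+1$ and $k_i=\int\Phi(q_i)\,dF_i$. The chain rule for divergence gives $E\sum_ik_i=r_N$. Define

$$\eta=N^{-1/4},\qquad O_i=\{|q_i-1|\le\eta\},\qquad g_i=(q_i-1)I_{O_i},\qquad \ell_i=\int_{O_i^c}|q_i-1|\,dF_i.$$

Taylor's formula gives $\Phi(x)\ge(x-1)^2/\{2(1+|x-1|)\}$. Together with Pinsker's inequality, this yields

$$\int g_i^2\,dF_i\le\min(\eta^2,4k_i),\qquad\ell_i\le\min\big(2,\ 4k_i/\eta,\ \sqrt{2k_i}\big).\tag{7}$$

Let $\mu_i$ and $\nu_i$ be the restrictions of $\delta_{X_i'}-\delta_{X_i}$ to $O_i$ and $O_i^c$. Then

$$R=\sum_ia_i\nu_i+\sum_ia_ig_iF_i+\Gamma,\qquad\Gamma=\sum_ia_i(\mu_i-E_{i-1}\mu_i).\tag{8}$$

*First term.* By (1),

$$\sum_i|a_i|\ell_i\le\langle a,\ell\rangle+2N^{-1/2}\sum_i\ell_i.$$

By (7), the last term has mean at most $8N^{-1/4}r_N$, and (6) applies to $\ell/2$. Thus $\sum_i|a_i|\ell_i\to0$ in probability.

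The total mass of $|\nu_i|$ has conditional mean $\ell_i$. Condition on the sample, and stop just before the predictable partial sums of $|a_i|\ell_i$ exceed $s$. Markov's inequality gives

$$\Pr\Big(\sum_i|a_i|\,|\nu_i|(0,1]>t\Big)\le\frac st+\Pr\Big(\sum_i|a_i|\ell_i>s\Big).$$

Hence $\sum_i|a_i|\,|\nu_i|(0,1]\to0$ in probability.

*Second term.* Put $u_i=g_i\psi_i$. The total variation of this term is at most

$$V=\Big\{\int_0^1\Big(\sum_ia_iu_i(x)\Big)^2dx\Big\}^{1/2}.$$

Given the coupling and the sample, let $U$ be a centred Gaussian vector with covariances $\int u_iu_j$. These covariances depend only on the coupling, so $U$ is independent of the sample. By (7),

$$E\|U\|^2\le4Lr_N,\qquad\Pr(\|U\|_\infty>1)\le2Ne^{-1/(2L\eta^2)}\to0.$$

Thus $\langle a,U\rangle\to0$ in probability, by (6). This variable is distributed as $V$ times an independent standard normal variable. It follows that $V\to0$ in probability.

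*Third term.* Condition on the sample, and put $\Gamma^*=\sum_i|a_i|(|\mu_i|-E_{i-1}|\mu_i|)$. For an interval $I$ we have $|\mu_i|(I)\le2$ and $E_{i-1}|\mu_i|(I)\le L\eta|I|$. By orthogonality of martingale differences, both $E\Gamma(I)^2$ and $E\Gamma^*(I)^2$ are at most $2L\eta\|a\|^2|I|$. The maximum of $|\Gamma(I)|$, or of $|\Gamma^*(I)|$, over the dyadic intervals of one generation therefore has mean at most $(2L\eta)^{1/2}\|a\|$.

Let $J=\lceil\log_2N\rceil$. Each $(0,t]$ is a disjoint union of at most one dyadic interval from each generation $0,\dots,J$, and a subset of an interval $I$ of generation $J$. On that subset, $\Gamma$ is bounded in absolute value by

$$\Gamma^*(I)+2L\eta2^{-J}\sum_i|a_i|\le\Gamma^*(I)+2L\eta\|a\|.$$

Consequently

$$E\sup_t|\Gamma(0,t]|\le\big\{(J+2)(2L\eta)^{1/2}+2L\eta\big\}\|a\|.$$

The factor in braces tends to zero. ∎

To prove (5), let $A_N$ be the set of populations for which $E_Ph(W_N)$ exceeds its mean by more than $\delta$. Put $r_N=-\log\Pi(A_N)$. We claim that, for some $\varepsilon>0$ and all large $N$,

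$$r_N\ge\min\{\rho_N(\varepsilon),2\log N\}.$$

Otherwise there are $N_1<N_2<\cdots$ with $r_{N_j}<\min\{\rho_{N_j}(1/j),2\log N_j\}$. By (2), $r_{N_j}/\rho_{N_j}(\varepsilon)\to0$ for every $\varepsilon$. The law $Q=\Pi(\cdot\mid A_N)$ has divergence $r_N$ from $\Pi$, so Lemma 1 applies along this subsequence.

Since $h$ is bounded and Lipschitz, the means of $E_Ph(W_N)$ under $Q$ and $\Pi$ then differ by $o(1)$. This contradicts the definition of $A_N$. Lower deviations are treated in the same way, and (5) follows. ∎

### A.2 Proof of Proposition 1

*Sufficiency.* We use the weighted empirical process theorem [17, Section 3.3]. It states that $\sum_ic_i\{I(U_i\le t)-t\}$ converges weakly to $B$ in the sup-norm, if the $U_i$ are i.i.d. uniform and $c$ is non-random with $\|c\|=1$ and $\|c\|_\infty\to0$.

Under C1 there are sets of samples, of probability tending to one, on which both limits in C1 hold uniformly. Apply the theorem along arbitrary sequences of such samples, using $\sum_ia_i=0$ and the quantile transformation. It follows that $W_N$ converges to $\sigma B\circ F$ under the joint law.

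Proposition 2 now gives sufficiency in (i), and (a) ⇒ (b). The implication (b) ⇒ (c) is immediate.

*The condition on two samples.* Under C1 and C2, with probability tending to one we have $\|a'\|_\infty\le1$ and $\|a'\|^2<\rho_N(\varepsilon)$. Hence $\Pr(|\langle a,a'\rangle|>\varepsilon)\le\varepsilon+o(1)$.

Conversely, assume C1 and $\langle a,a'\rangle\to0$. Put $\tilde a=aI(\|a\|\le\sigma+1)$ and $\Sigma=E_P\tilde a\tilde a^{\top}$. Bounded convergence gives

$$\|\Sigma\|_{\rm op}^2\le\operatorname{tr}\Sigma^2=E\langle\tilde a,\tilde a'\rangle^2\to0.$$

Uniformly in $u$, we have $P(|\langle a,u\rangle|>\varepsilon)\le o(1)+\|\Sigma\|_{\rm op}\|u\|^2/\varepsilon^2$. This gives C2.

*Necessity of C1.* Let $F$ be continuous and $W_N\Rightarrow\sigma B\circ F$ in probability. The largest jump of $W_N$ is almost surely $\|a\|_\infty$, and the limit is continuous. Hence $\|a\|_\infty\to0$ in probability.

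Choose $y_0$ with $F(y_0)=1/2$, and put $\xi_i=2I(Y_{Ni}\le y_0)-1$. These are independent fair signs, and $2W_N(y_0)=\langle a,\xi\rangle$. Averaging over the population gives

$$E_P\prod_i\cos(ta_i)\to e^{-t^2\sigma^2/2}.$$

For small $\|a\|_\infty$, the product equals $\exp\{-\tfrac12t^2\|a\|^2(1+O(\|a\|_\infty^2))\}$. It follows that $E_Pe^{-t^2\|a\|^2/2}\to e^{-t^2\sigma^2/2}$. Taking $t^2=2$ and $t^2=4$ shows that $E_P(e^{-\|a\|^2}-e^{-\sigma^2})^2\to0$. This proves C1.

For the remaining implications, put

$$\gamma=(1+\sigma^2)^{-1/2},\qquad H_N(\xi)=E_P\exp\big(-\langle a,\xi\rangle^2/2\big),\qquad S=\sum_i\xi_i.$$

Convergence of $W_N$ to $\sigma B\circ F$, in either mode, implies $H_N(\xi)\to\gamma$ in the same mode.

**Lemma 2.** *Assume C1 and fix $\varepsilon>0$. There are $\delta,c>0$ with the following property. Let $A_N=\{H_N\le\gamma-\delta\}$ and $p_N=\mathbb P(\xi\in A_N\mid S)$. For all large $N$ with $\rho_N(\varepsilon)\le2\log N$,*

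$$\mathbb P\big(p_N\ge ce^{-\rho_N(\varepsilon)}\big)\ge c.$$

*Proof.* Write $\rho=\rho_N(\varepsilon)$ and $\eta=N^{-1/4}$. Choose $u\in[-1,1]^N$ with $\|u\|^2\le\rho+1$ and $P(|\langle a,u\rangle|>\varepsilon)>\varepsilon$.

Write $u=u^0+u^+-u^-$, where $u^0$ retains the coordinates of modulus at most $\eta$, and $u^\pm$ are the positive and negative parts of the rest. One of these three vectors, say $x$, satisfies $P(|\langle a,x\rangle|>\varepsilon/3)>\varepsilon/3$. With $\bar x$ the mean of its coordinates, put

$$v_i=(x_i-\bar x)/4,\qquad m=\langle a,v\rangle=\langle a,x\rangle/4,\qquad s^2=\sum_ia_i^2(1-v_i^2).$$

Then $|v_i|\le1/2$, $\sum_iv_i=0$ and $\|v\|^2\le(\rho+1)/16$. Also $P(|m|>\varepsilon/12)>\varepsilon/3$.

If $x=u^0$, then $\sum_ia_i^2x_i^2\le\eta^2\|a\|^2$. Otherwise $0\le x_i\le1$ and $\sum_ix_i\le(\rho+1)/\eta$, so (1) gives

$$\sum_ia_i^2x_i^2\le\|a\|_\infty\big\{4|m|+2N^{-1/4}(\rho+1)\big\}.$$

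Moreover $\bar x^2\le(\rho+1)/N$. Thus, uniformly on sets of samples of probability tending to one,

$$s^2\le\sigma^2+o(1),\qquad|s^2-\sigma^2|\le o(1)(1+|m|).\tag{9}$$

Let $Q$ make the $\xi_i$ independent signs with means $v_i$. Given the sample, Lindeberg's replacement argument yields

$$E_Q\,e^{-\langle a,\xi\rangle^2/2}=(1+s^2)^{-1/2}e^{-m^2/\{2(1+s^2)\}}+O\big(\|a\|_\infty\|a\|^2\big).$$

By (9), the right side is $\gamma e^{-\gamma^2m^2/2}+o(1)$ uniformly on those sets. Indeed, $s\to\sigma$ for bounded $m$, and both expressions are small for large $|m|$.

Set $3\delta=\gamma(\varepsilon/3)(1-e^{-\gamma^2\varepsilon^2/288})$. For large $N$ we obtain $E_QH_N\le\gamma-2\delta$. Since $H_N\ge0$, this implies $Q(A_N)\ge\delta$.

Let $\Lambda=\prod_i(1+v_i\xi_i)$ be the likelihood ratio of $Q$ to the law of fair signs. Under $Q$, $\log\Lambda$ has mean at most $\|v\|^2$ and variance at most $4\|v\|^2$. Also $S$ has mean zero and variance at most $N$. By Chebyshev's inequality, outside a set of $Q$-probability at most $\delta/2$,

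$$\log\Lambda\le\|v\|^2+4\|v\|/\sqrt\delta\le2\|v\|^2+4/\delta,\qquad|S|\le2\sqrt{N/\delta}.$$

The first bound gives $\Lambda\le C_1e^\rho$.

The signs have $Q$-probabilities in $[1/4,3/4]$, so Fourier inversion gives $\max_jQ(S=j)=O(N^{-1/2})$. By Stirling's formula, $Q(S=j)\le C_2\mathbb P(S=j)$ for $|j|\le2\sqrt{N/\delta}$. The constants $C_1,C_2$ depend only on $\delta$. Splitting according to the value of $S$, we get

$$\frac\delta2\le\sum_j\min\big\{C_2\mathbb P(S=j),\ C_1e^\rho\,\mathbb P(\xi\in A_N,S=j)\big\}=\mathbb E\min\{C_2,\ C_1e^\rho p_N\}.$$

Hence $\mathbb P(C_1e^\rho p_N\ge\delta/4)\ge\delta/(4C_2)$. ∎

*Necessity of C2.* Suppose that $\rho_N(\varepsilon)$ is bounded along a subsequence. By Lemma 2, $\mathbb P(\xi\in A_N)\ge c^2e^{-\rho_N(\varepsilon)}$ stays away from zero along it. This contradicts $H_N(\xi)\to\gamma$ in probability.

*Proof that (c) implies (a).* We already have C1. Suppose that the series in C3 diverges for some $\varepsilon$. Since $\sum N^{-2}<\infty$, it diverges over the set $\mathcal N$ of those $N$ covered by Lemma 2. Define $\xi_i$ and $p_N$ from the single sequence $(Y_i)$.

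If $\sum_{\mathcal N}p_N$ were almost surely finite, the event $E=\{\sum_{\mathcal N}p_N\le t\}$ would have probability above $1-c/2$ for some $t$. We would then have

$$t\ge\sum_{\mathcal N}\mathbb E[p_NI_E]\ge\frac{c^2}2\sum_{\mathcal N}e^{-\rho_N(\varepsilon)}=\infty.$$

So $\sum_{\mathcal N}p_N=\infty$ with positive probability.

Choose uniform random permutations $\tau_N$, independent of each other and of $(Y_i)$. Given $(Y_i)$, the events $\{(\xi_{\tau_N(i)})_{i\le N}\in A_N\}$ are independent and have probabilities $p_N$. By the second Borel–Cantelli lemma, infinitely many of them occur with positive probability. By Fubini's theorem, the same holds for some non-random sequence $(\tau_N)$. This contradicts (c). ∎

### A.3 Proof of Proposition 3

Represent the observations as measurable functions of uniform variables. Since $\|a\|^2\le2\sqrt n\|a\|_\infty$, C1 forces $n\to\infty$. We condition on samples with $\max_iw_i\le M/n$ and $\|a\|\le\sigma+1$. All bounds below are uniform over these samples.

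Let $\mathcal F_\delta$ consist of the differences of members of $\mathcal F$ having $F$-variance at most $\delta^2$. Put $m=\lfloor n/M\rfloor$. As $0\le w_i\le1/m$, the vector $w$ is a convex combination of uniform probability vectors on $m$-subsets. Write $\mathbb G_m$ for the ordinary empirical process. For every $\delta=\delta_N\to0$,

$$E\Big\|\sum_ia_i(\delta_{X_i}-F)\Big\|_{\mathcal F_\delta}\le\sqrt{n/m}\,E\|\mathbb G_m\|_{\mathcal F_\delta}+E\|\mathbb G_N\|_{\mathcal F_\delta}\to0,\tag{10}$$

because Donsker classes are asymptotically equicontinuous in mean [18, Section 2.3]. With Lindeberg's theorem, (10) gives convergence under the joint law.

By the argument for (5), it remains to show that $\|R\|_{\mathcal F}\to0$ in probability in Lemma 1. The first two terms of (8) were already controlled in total variation.

Put $\delta=1/\log N$, $\beta=\delta^3$ and $\mathcal I=\{i:|a_i|>\beta\}$. We have

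$$E\sum_{i\in\mathcal I}|a_i|\,|\mu_i|(0,1]\le\eta\|a\|^2/\beta\to0.$$

Together with the bound on the $\nu_i$, this shows that the indices in $\mathcal I$ contribute negligibly to both $\Gamma$ and $R$.

By Sudakov's inequality, $\mathcal F$ has a $\delta$-net $\mathcal F'$, for the standard deviation semimetric, with $\log|\mathcal F'|=O(\log^2N)$. For each $\phi$, Freedman's martingale inequality [9] gives

$$\Pr\Big(\Big|\sum_{i\notin\mathcal I}a_i(\mu_i-E_{i-1}\mu_i)\phi\Big|>t\Big)\le2\exp\Big\{-\frac{t^2}{2\eta\|a\|^2+4\beta t}\Big\}.$$

The exponent is of order $-\log^3N$. A union bound gives $\|R\|_{\mathcal F'}\to0$ in probability.

Finally, let $Z(x)=\|\sum_{i\notin\mathcal I}a_i(\delta_{x_i}-F)\|_{\mathcal F_\delta}$. By (10) and Jensen's inequality, $E_\Pi Z\to0$. The Klein–Rio inequality [14, Theorem 1.1] gives

$$\Pi(Z>E_\Pi Z+t)\le\exp\Big\{-\frac{t^2}{2\delta^2\|a\|^2+8\beta E_\Pi Z+6\beta t}\Big\}\le e^{-c_t\log^2N}$$

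for some $c_t>0$. For any event $A$ we have $Q(A)\le(r_N+\log2)/\log\{1/\Pi(A)\}$. Since $r_N\le2\log N$, both $Z(X)$ and $Z(X')$ tend to zero in probability. So does $\|R\|_{\mathcal F_\delta}$, and $\|R\|_{\mathcal F}\le\|R\|_{\mathcal F'}+\|R\|_{\mathcal F_\delta}$. ∎

### A.4 Proof of Proposition 4

Let $\lambda=\lambda_N$ be the least number $\lambda\ge1$ such that

$$\Big(E_P\Big|\sum_ic_i(D_i-\pi_i)\Big|\Big)^2\le\lambda\sum_i\pi_ic_i^2\quad\text{for all }c\in\mathbb R^N.\tag{11}$$

**Lemma 3.** *Assume C4. Let $M=M_N\ge1$ and $\zeta=N^{-1}\sum_iz_iI(z_i>M)$. If $\lambda\zeta\to0$ and $\lambda M^2=o(n)$, then C1 holds with $\sigma^2=\alpha-f$. Moreover, for each $\varepsilon>0$ and all large $N$,*

$$\rho_N(\varepsilon)\ge\frac{\varepsilon^4N}{32\lambda M}.$$

*Proof.* Put $T=\hat N/N=n^{-1}\sum_iz_iD_i$. By (11), $E_P|T-1|\le(\lambda\alpha_N/n)^{1/2}\to0$.

Split $n^{-1}\sum_iz_i^2D_i=V_1+V_2$ according to whether $z_i\le M$ or $z_i>M$. Then

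$$E_PV_2=\zeta,\qquad E_PV_1=\alpha_N-\zeta,\qquad E_P|V_1-E_PV_1|\le(\lambda M^2\alpha_N/n)^{1/2}\to0.$$

Condition C1 follows from

$$\|a\|^2=\frac{V_1+V_2}{T^2}-\frac nN,\qquad\|a\|_\infty\le\frac{(M^2/n+V_2)^{1/2}}T+N^{-1/2}.$$

For $u\in[-1,1]^N$ we have $T\langle a,u\rangle=n^{-1/2}\sum_iz_i(u_i-\bar u)(D_i-\pi_i)$. By (11),

$$P(|\langle a,u\rangle|>\varepsilon)\le P(T<1/2)+\frac2\varepsilon\Big\{\frac{\lambda M\|u\|^2}N+4\lambda\zeta\Big\}^{1/2}.$$

For large $N$, the left side can exceed $\varepsilon$ only if the expression in braces exceeds $\varepsilon^4/16$. The bound on $\rho_N$ follows. ∎

*Part (i).* Clearly $\lambda\le\max(1,\theta_N)$. We show that also

$$\lambda\le16(K_N+1).\tag{12}$$

Let $c_i\ge0$, $s^2=\sum_i\pi_ic_i^2$ and $t>0$. Split the sum in (11) as $Z_1+Z_2$, according to whether $tc_i\le1$ or $tc_i>1$. Split $s^2=s_1^2+s_2^2$ in the same way.

Negative association of $P_R$ gives $E_{P_R}e^{\pm tZ_1}\le e^{t^2s_1^2}$. By the variational inequality for divergence,

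$$tE_P|Z_1|\le K_N+\log E_{P_R}e^{t|Z_1|}\le K_N+1+t^2s_1^2.$$

Also $E_P|Z_2|\le2\sum_{tc_i>1}\pi_ic_i\le2ts_2^2$. Hence

$$E_P|Z_1+Z_2|\le(K_N+1)/t+2ts^2.$$

The minimum over $t$ is $\{8(K_N+1)\}^{1/2}s$. Splitting a general $c$ into its positive and negative parts proves (12).

Apply Lemma 3 with a constant $M$ bounding the $z_i$, so that $\zeta=0$. If $\lambda=o(n)$, we obtain C1 and C2. If also $\lambda=o(N/\log N)$, then $\rho_N(\varepsilon)/\log N\to\infty$, and C3 holds. Proposition 1 completes the proof.

*Part (ii).* If $\Delta_{ij}\le0$ for $i\ne j$, the Sen–Yates–Grundy formula gives

$$V_P\Big(\sum_ic_iD_i\Big)=\frac12\sum_{i\ne j}|\Delta_{ij}|(c_i-c_j)^2\le2\sum_i\pi_i(1-\pi_i)c_i^2.$$

Thus $\lambda\le2$. By (3), we can choose $M=o(\sqrt n)$ with $\zeta\to0$. Lemma 3 gives C1 and $\rho_N(\varepsilon)\ge\sqrt N$ for large $N$, hence C3.

Now let $P$ approach such a design $P'$ in Hellinger distance, and therefore in total variation. Then C1 passes from $P'$ to $P$. So does C3, because $\rho_N^P(\varepsilon)\ge\rho_N^{P'}(\varepsilon/2)$ for large $N$. ∎

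### A.5 Proof of Proposition 5

Let $\vartheta$ be the largest eigenvalue of $(\Delta_{ij})$. This matrix is positive semidefinite, with trace at most $N$ and entries of modulus at most one. Hence

$$\vartheta^2\le\sum_{i,j}\Delta_{ij}^2\le\sum_{i,j}|\Delta_{ij}|\le N^{3/2}\vartheta^{1/2}.$$

Thus (4) is equivalent to $\vartheta=o(N)$. Since $\theta_N\le\vartheta/\pi_0$ and $n\ge\pi_0N$, sufficiency follows from Proposition 4(i).

Conversely, convergence in probability implies C2. As $n\le\hat N\le n/\pi_0$, we have $\|a\|^2\le n\max_iw_i\le1/\pi_0$. Condition C2 therefore gives

$$\sup_{\|v\|\le1}E_P\langle a,v\rangle^2\to0.$$

For a unit vector $c$, put $\tilde c=n^{-1}\sum_i\pi_ic_i$ and $v_i=\pi_i(c_i-\tilde c)$. Then $\sum_iv_i=0$ and $\|v\|\le1$. Because the sample size is fixed,

$$\sum_ic_i(D_i-\pi_i)=n^{-1/2}\hat N\langle a,v\rangle.$$

It follows that $\vartheta\le n\pi_0^{-2}\sup_{\|v\|\le1}E_P\langle a,v\rangle^2=o(N)$. ∎

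## References

1. Bertail, P., Chautru, E., Clémençon, S.: Empirical processes in survey sampling with (conditional) Poisson designs. *Scandinavian Journal of Statistics*, **44**, 97–111 (2017)
2. Boistard, H., Lopuhaä, H. P., Ruiz-Gazen, A.: Functional central limit theorems for single-stage sampling designs. *The Annals of Statistics*, **45**, 1728–1758 (2017)
3. Brändén, P., Jonasson, J.: Negative dependence in sampling. *Scandinavian Journal of Statistics*, **39**, 830–838 (2012)
4. Chen, J.: Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168 (2026)
5. Conti, P. L.: Weak convergence and empirical processes in survey sampling (Processi empirici nel campionamento)
6. Conti, P. L.: On the estimation of the distribution function of a finite population under high entropy sampling designs, with applications. *Sankhyā B*, **76**, 234–259 (2014)
7. Diaconis, P., Freedman, D.: Asymptotics of graphical projection pursuit. *The Annals of Statistics*, **12**, 793–815 (1984)
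8. Dümbgen, L., Zerial, P.: On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417 (2011)
9. Freedman, D. A.: On tail probabilities for martingales. *The Annals of Probability*, **3**, 100–118 (1975)
10. Han, Q.: Corrections to "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.17738 (2026)
11. Han, Q., Wellner, J. A.: Complex sampling designs: uniform limit theorems and applications. *The Annals of Statistics*, **49**, 459–485 (2021)
12. Hoeffding, W.: The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics*, **23**, 169–192 (1952)
13. Iachan, R.: Asymptotic theory of systematic sampling. *The Annals of Statistics*, **11**, 959–969 (1983)
14. Klein, T., Rio, E.: Concentration around the mean for maxima of empirical processes. *The Annals of Probability*, **33**, 1060–1077 (2005)
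15. Marton, K.: A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, **32**, 445–446 (1986)
16. Pasquazzi, L.: Functional central limit theorems for conditional Poisson sampling designs. arXiv:1905.01021 (2019)
17. Shorack, G. R., Wellner, J. A.: *Empirical Processes with Applications to Statistics*. Wiley, New York (1986)
18. van der Vaart, A. W., Wellner, J. A.: *Weak Convergence and Empirical Processes*. Springer, New York (1996)
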